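# A short proof of the generalization bound for extreme learning machine with uniformly ergodic Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yuan, Chen, Zhou, Deng and Zou bounded the expected excess risk of the regularized extreme learning machine (ELM) trained on a uniformly ergodic Markov chain (u.e.M.c). Their argument combines covering numbers with Samson's concentration inequality. In this paper, we give a short proof that uses neither and quotes only the Golden–Thompson trace inequality. The resulting bound holds for every regularization parameter and every initial distribution. It implies the published inequality, with the published constant, except for very large regularization parameters, where counterexamples show that the published statement needs a restriction.

*Keywords:* Generalization bound; Extreme learning machine; Uniformly ergodic Markov chain

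## 1. Introduction

Extreme learning machine (ELM) draws $n$ hidden nodes at random and fits the output weights to $m$ samples by least squares [8]. Its generalization ability is studied in [11] for independent samples and in [19] for u.e.M.c samples. The proof in [19] starts from a Bernstein-type inequality that rests on the transportation method of [16]. It then passes through a covering number estimate [3], a uniform ratio inequality and a tail integration. It also bounds the Euclidean norm of the $n$ hidden outputs by the bound on a single output. Once that step is corrected, the argument gives a term of order $n^2$ where the theorem claims $n$.

Other methods for least squares have since been developed. For independent samples, an elementary analysis of well-specified ridge regression is given in [14]. The closest work to ours is [18], where a similar surplus factor of the dimension is removed for constrained least squares with independent samples, by means of Rudelson's inequality. Treating the noise separately from a one-sided bound on the empirical norm goes back to [12], and is done for dependent data in [20]. For u.e.M.c samples, kernel least squares is analyzed in [10] for regularization parameters above a threshold. Matrix Bernstein inequalities for such chains are derived in [15] from the Poisson equation, with blocking and a second concentration theorem to control the conditional variances.

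In this paper, we prove the bound of [19] in two steps. Completing a square bounds the error on the sample, and one supermartingale transfers that bound to the population. The supermartingale uses three known ideas: the martingale decomposition of [6,4], the trace exponential of [1], and the function $e^x-1-x$, used in [7] to remove the dimension. We add a choice of weights in the Poisson series whose drift cancels the conditional variance. As a result, no concentration theorem has to be quoted.

Section 2 fixes the notation and recalls the statement of [19]. Section 3 proves it, with one lemma proved in the Appendix. Section 4 shows why its hypotheses need the qualifications we make, and Section 5 concludes.

## 2. Preliminaries

Let $X\subset\mathbb R^d$, let $\rho$ be a probability measure on $Z=X\times\{-1,1\}$, and let $f_\rho:X\to[-1,1]$ be its regression function. For a sample $\mathbf z=\{z_i\}_{i=1}^m$ with $z_i=(x_i,y_i)$, write
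$$\|f\|_\rho^2=\int_Z f(x)^2\,d\rho,\qquad \|f\|_{\mathbf z}^2=\frac1m\sum_{i=1}^m f(x_i)^2 .$$
The excess least square risk of $f$ is $\|f-f_\rho\|_\rho^2$. The Euclidean norm is denoted by $|\cdot|$, and $A\preceq B$ means that $B-A$ is positive semidefinite.

The hidden parameters $\alpha=(\alpha_1,\dots,\alpha_n)$ are drawn independently of the sample. For a measurable activation function $\phi$ with $\|\phi\|_\infty\le\kappa$, put
$$\Phi(x)=(\phi(\alpha_j,x))_{j=1}^n,\qquad f_\beta=\langle\beta,\Phi\rangle .$$
For $\lambda>0$, the regularized ELM is $f_{\mathbf z,\lambda}=f_{\hat\beta}$, where
$$\hat\beta=\arg\min_{\beta\in\mathbb R^n}\Big\{\frac1m\sum_{i=1}^m(y_i-f_\beta(x_i))^2+\lambda|\beta|^2\Big\}.\tag{1}$$
The approximation error is
$$D(\lambda)=\min_{\beta\in\mathbb R^n}\big\{\|f_\beta-f_\rho\|_\rho^2+\lambda|\beta|^2\big\},$$
with minimizer $\beta_\lambda$. It equals the infimum over the hypothesis space that appears in [19]. Comparison with $\beta=0$ gives $\lambda|\hat\beta|^2\le1$ and $\lambda|\beta_\lambda|^2\le1$.

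The samples form a Markov chain with kernel $P$, stationary distribution $\rho$ and arbitrary initial distribution. We write $P^kh(z)=\int h\,dP^k(\cdot|z)$ and $\rho h=\int h\,d\rho$. Expectation over the chain for fixed $\alpha$ is denoted by $E$.

In [19, Eq. (5)], the dependence is measured by constants $\mu_0,t$ for which
$$\|P^k(\cdot|z)-P^k(\cdot|z')\|_{TV}\le2(1-\mu_0)^{k/t},$$
where $\|p-q\|_{TV}=\sup_A|p(A)-q(A)|$. Put $s=(1-\mu_0)^{1/(2t)}\in[0,1)$. Integrating over $z'$ gives, with $0^0=1$,
$$\|P^k(\cdot|z)-\rho\|_{TV}\le2s^{2k}\qquad(k\ge0,\ z\in Z).\tag{2}$$
This is our only assumption on the chain. Every u.e.M.c satisfies (2) for some $s<1$, because $\min\{1,\gamma\tau^k\}\le(\gamma\tau^k)^a\le2\tau^{ak}$ for small $a>0$. The dependence constant of [19] is $\|\Gamma\|=\sqrt2/(1-s)$, and
$$\sum_{k\in\mathbb Z}s^{2|k|}=\frac{1+s^2}{1-s^2}\le\frac1{(1-s)^2}=\frac{\|\Gamma\|^2}{2}.\tag{3}$$

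Theorem 1 of [19] asserts that
$$E_\alpha E\|f_{\mathbf z,\lambda}-f_\rho\|_\rho^2\le\frac{Cn\log(m/\lambda)}{m}+2E_\alpha D(\lambda),\qquad C=\frac{224(\kappa+\sqrt\lambda)(\kappa+3\sqrt\lambda)\|\Gamma\|^2}{\lambda}.\tag{4}$$
Both sides are deterministic, so the confidence level attached to (4) in [19] plays no role. No range of $\lambda$ is specified there, but one is needed, since the logarithm vanishes at $\lambda=m$ (see Section 4).

## 3. Generalization bound

Fix $\alpha$ and a number $K\ge\sup_x|\Phi(x)|$. One can always take $K=\kappa\sqrt n$. Set
$$L=1+\frac{K^2}{\lambda},\qquad \ell=\log(2+\min\{m,n\})>1,\qquad \xi=\frac1m\sum_{i=1}^m(y_i-f_\rho(x_i))\Phi(x_i).$$
We begin with an error decomposition.

**Proposition 1.** *Every sample satisfies $\|f_{\mathbf z,\lambda}-f_\rho\|_\rho^2\le S_1+2S_2$, where*
$$S_1=\|f_{\mathbf z,\lambda}-f_\rho\|_\rho^2-2\|f_{\mathbf z,\lambda}-f_\rho\|_{\mathbf z}^2,\qquad S_2=\|f_{\beta_\lambda}-f_\rho\|_{\mathbf z}^2+\lambda|\beta_\lambda|^2+\frac{|\xi|^2}{\lambda}.$$

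**Proof.** Up to a term free of $\beta$, the objective in (1) is $\|f_\beta-f_\rho\|_{\mathbf z}^2+\lambda|\beta|^2-2\langle\xi,\beta\rangle$. Its Hessian is at least $2\lambda I$, so its value at $\beta_\lambda$ exceeds its minimum by at least $\lambda|u|^2$, where $u=\hat\beta-\beta_\lambda$. Hence
$$\|f_{\mathbf z,\lambda}-f_\rho\|_{\mathbf z}^2\le\|f_{\beta_\lambda}-f_\rho\|_{\mathbf z}^2+\lambda|\beta_\lambda|^2+2\langle\xi,u\rangle-\lambda|u|^2\le S_2.\qquad\square$$

Ergodicity enters through the next lemma, whose second part is the argument behind the covariance inequality in [9].

**Lemma 1.** *Every bounded measurable vector-valued function $h$ satisfies, pointwise on $Z$,*
$$|P^kh-\rho h|\le4s^{2k}\sup|h|,\tag{5}$$
$$|P^kh-\rho h|\le2s^k\big(P^k|h|^2+\rho|h|^2\big)^{1/2}.\tag{6}$$

**Proof.** The left side is at most $\int|h|\,d\nu$ with $\nu=|P^k(\cdot|z)-\rho|$. By (2), $\nu$ has mass at most $4s^{2k}$, which gives (5). The Cauchy–Schwarz inequality and $\nu\le P^k(\cdot|z)+\rho$ give (6). $\square$

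The second lemma compares the population norm with the empirical norm. It is proved in full in the Appendix.

**Lemma 2.** *If $v:Z\to\mathbb R^{n+1}$ is measurable and $|v|\le1$, then*
$$E\sup_{|w|\le1}\Big\{\int_Z\langle w,v\rangle^2d\rho-\frac2m\sum_{i=1}^m\langle w,v(z_i)\rangle^2\Big\}\le\frac{24\|\Gamma\|^2\ell}{m}.$$

We can now state the main result.

**Theorem 1.** *Assume (2). For all $m,n\ge1$, all $\lambda>0$ and every initial distribution,*
$$E\|f_{\mathbf z,\lambda}-f_\rho\|_\rho^2\le72\|\Gamma\|^2\Big(1+\frac{K^2}{\lambda}\Big)\frac{\log(2+\min\{m,n\})}{m}+2D(\lambda).$$

**Proof.** We start with $S_1$. The vectors
$$v=L^{-1/2}\big(\Phi/\sqrt\lambda,\ f_\rho\big),\qquad w=2^{-1/2}\big(\sqrt\lambda\,\hat\beta,\ -1\big)$$
have norm at most one, and $f_{\mathbf z,\lambda}-f_\rho=\sqrt{2L}\,\langle w,v\rangle$. Lemma 2 therefore gives
$$ES_1\le48\|\Gamma\|^2L\ell/m .$$

We turn to $S_2$. Since $(f_{\beta_\lambda}-f_\rho)^2\le(K/\sqrt\lambda+1)^2\le2L$, (5) and (3) give
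$$E\|f_{\beta_\lambda}-f_\rho\|_{\mathbf z}^2-\|f_{\beta_\lambda}-f_\rho\|_\rho^2\le\frac{8L}{m}\sum_{k\ge0}s^{2k}\le\frac{4\|\Gamma\|^2L}{m}.$$
The function $h(z)=(y-f_\rho(x))\Phi(x)$ satisfies $\rho h=0$ and $|h|\le2K$. By (5),
$$E\langle h(z_i),h(z_{i+k})\rangle=E\langle h(z_i),P^kh(z_i)\rangle\le16K^2s^{2k}.$$
Summing over pairs of indices and using (3), we get $E|\xi|^2\le8\|\Gamma\|^2K^2/m$. Thus
$$ES_2\le D(\lambda)+12\|\Gamma\|^2L/m .$$
Proposition 1 and $\ell>1$ complete the proof. $\square$

It remains to compare constants with (4).

**Corollary 1.** *Assume (2) and $\|\phi\|_\infty\le\kappa$. Then (4) holds whenever*
$$\lambda\le m(m+2)^{-1/3}\qquad\text{or}\qquad\lambda\le m/\max\{2,\kappa\}.$$
*In particular, it holds for all $\lambda\le1$ if $m\ge2$, and for all $\lambda\le m/2$ if $\kappa\le2$.*

**Proof.** Take $K^2=n\kappa^2$ in Theorem 1, average over $\alpha$, and put $r=\log(m/\lambda)$. Since $C\ge3\cdot72\|\Gamma\|^2(3+\kappa^2/\lambda)$, it suffices to show that
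$$(1+n\kappa^2/\lambda)\,\ell\le9nr+3nr\kappa^2/\lambda .$$
In the first case this follows from $\ell\le3r$. In the second case we use both $\ell\le n\log3$ and
$$\ell\le\log(3m)=r+2\log\kappa+\log(3\lambda/\kappa^2)\le3r+3\lambda/\kappa^2 .$$
They bound the left side by $n(3+\log3)+3nr\kappa^2/\lambda$, and $3+\log3\le9\log2\le9r$. $\square$

The excess misclassification risk of $\operatorname{sign}(f)$ is the integral of $|f_\rho|$ over the set where $f$ and $f_\rho$ differ in sign, so it is at most $\|f-f_\rho\|_\rho$. By Jensen's inequality, the square roots of the bounds above also control the ELM classifier.

**Remark.** The proof in [19] actually uses stationarity and the stronger bound $|\Phi|\le\kappa$. Under those hypotheses even Lemma 2 can be dropped, in favor of an operator identity in the style of [2]. Put
$$A=\rho(\Phi\Phi^T)+\lambda I,\qquad H(z)=A^{-1/2}\Phi(x)\big(\Phi(x)^T/\sqrt\lambda,\ y\big),\qquad \Delta=\frac1m\sum_{i=1}^mH(z_i)-\rho H .$$
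The normal equations for $\hat\beta$ and $\beta_\lambda$ give $A^{1/2}(\hat\beta-\beta_\lambda)=\Delta\binom{-\sqrt\lambda\hat\beta}{1}$. Hence, with the Frobenius norm on matrices,
$$\|f_{\mathbf z,\lambda}-f_\rho\|_\rho^2+\lambda|\hat\beta|^2=D(\lambda)+|A^{1/2}(\hat\beta-\beta_\lambda)|^2\le D(\lambda)+2|\Delta|^2 .$$
We have $\rho|H|^2\le nL$. By (6) applied to $H-\rho H$, the covariance at lag $k$ is at most $\sqrt8\,s^knL$, so $E|\Delta|^2\le4\|\Gamma\|nL/m$. For $K=\kappa$, this proves (4) for all $\lambda\le0.97m$. For $K=\kappa\sqrt n$ it gives a term of order $n^2$, which is what Lemma 2 avoids.

## 4. Examples

The following examples are not part of the proof. They show that Corollary 1 needs both a restriction on $\lambda$ and hypothesis (2).

**Example 1.** Take independent samples, $f_\rho=0$, $n=1$ and $\phi\equiv1$. Then $D(\lambda)=0$, and the left side of (4) is $1/(m(1+\lambda)^2)$. So (4) fails for every $\lambda\ge m$.

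**Example 2.** For large $\kappa$, (4) can already fail at $\lambda=m^{1-\eta}$ with a small fixed $\eta>0$. We use coupon collecting, as is done in [18, Proposition 2.3] for constrained least squares.

Let $y\equiv1$ and $X=\{0,\dots,N\}$, with mass $1/2$ at $0$ and $1/(2N)$ at each other point. Draw $m=\lceil2N\log N\rceil$ independent samples, so that $s=0$, and let $q_j$ be the frequency of $j$. Let $\varepsilon_1(a),\dots,\varepsilon_N(a)$ be independent fair signs read from the binary digits of a uniform $a\in[0,1]$. For $\kappa=\sqrt\lambda$ and $n\ge N^2$, put
$$\phi(a,j)=\kappa\varepsilon_j(a)\quad(j\ge1),\qquad\phi(a,0)=\kappa n^{-1/2}\sum_{j=1}^N\varepsilon_j(a).$$
With independent uniform $\alpha_k$, the matrix $G_n=\frac1n\sum_k\varepsilon(\alpha_k)\varepsilon(\alpha_k)^T$ tends to $I$ almost surely as $n\to\infty$. For large $n$, in the variables $c_j=f_\beta(j)/\sqrt n$ with $j\ge1$, problem (1) minimizes
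$$q_0\Big(1-\sum_jc_j\Big)^2+\sum_jq_j(1-\sqrt n\,c_j)^2+c^TG_n^{-1}c .$$
The minimum is at most one, so $c$ stays bounded and $c_j\to0$ whenever $q_j>0$. If exactly one $j\ge1$ is unobserved, differentiating in that coordinate gives $c_j\to q_0/(1+q_0)$.

As $N\to\infty$, we have $q_0\to1/2$ in probability. The number of unobserved points $j\ge1$ has factorial moments $\frac{N!}{(N-k)!}(1-\frac k{2N})^m\to1$, so it equals one with probability tending to $1/e$. For large $N$, Fatou's lemma gives
$$\liminf_{n\to\infty}\frac1nE_\alpha E\|f_{\mathbf z,\lambda}-f_\rho\|_\rho^2\ge\frac{1+o(1)}{18eN}>\frac{\log m}{25m}.$$
The right side of (4) is at most $3584\,n\log(m/\lambda)/m+2$, so (4) fails for $\eta=10^{-5}$. Since $L=n+1$ here, the logarithm in Theorem 1 cannot be removed either.

**Example 3.** A Doeblin minorization of $P^t$ with mass $\mu_0$ gives the rate $(1-\mu_0)^{\lfloor k/t\rfloor}$ [13, Chapter 16]. This implies (2) when $t=1$ or $\mu_0\le1/2$. For other values, the minorization alone does not imply (4).

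Let $p=1/(4m)$ and choose $t$ with $(1-p)^t\le p$. Let $x_i=(\omega_{i-t+1},\dots,\omega_i)$, where the $\omega_i$ are independent Bernoulli$(p)$ bits. Let $y_i$ be a fresh fair sign if $\omega_i=1$ or $x_i=0$, and let $y_i=y_{i-1}$ otherwise. The label is redrawn within any $t$ steps, so $P^t(\cdot|z)=\rho$, $\mu_0=1$ and $f_\rho=0$.

In the stationary chain, all $m$ labels agree with probability at least $1-2pm=1/2$. For $n=\lambda=1$ and $\phi\equiv1$, the left side of (4) is therefore at least $1/8$. The right side is $3584\log m/m$, which tends to zero.

## 5. Conclusion

We have derived the generalization bound for ELM with u.e.M.c samples from a completed square, a covariance sum and one trace supermartingale. The proof gives the stated linear dependence on $n$ under the hypothesis $\|\phi\|_\infty\le\kappa$, and it does not need stationarity. We have not determined the exact set of large $\lambda$ for which the form (4) survives. Theorem 1 applies to all of them.

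## Appendix

We use the Golden–Thompson inequality [5,17]: $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ for real symmetric matrices $A,B$ of the same size.

**Proof of Lemma 2.** Put $Q=vv^T$, $\Sigma=\rho Q$ and $\theta=(1-s)^2/72$. Define two symmetric matrix functions on $Z$ by
$$U=\theta\sum_{k\ge0}(3+s^k)(\Sigma-P^kQ),\qquad V=\theta(1-s)\sum_{k\ge0}s^k(\Sigma+P^kQ).$$
Both series converge uniformly, the first by (5), and $0\preceq V\preceq2\theta I\preceq I/36$.

First, we record two properties of $U$. Shifting the summation index gives
$$U-PU=4\theta(\Sigma-Q)-\theta(1-s)\sum_{k\ge0}s^k(\Sigma-P^{k+1}Q)=2\theta(\Sigma-2Q)+PV.\tag{7}$$
Next, apply (6) to $h=Qw$, for which $|h|^2\le w^TQw$. With $a_k=w^T(\Sigma+P^kQ)w$, the Cauchy–Schwarz inequality gives
$$|Uw|^2\le\Big(8\theta\sum_{k\ge0}s^k\sqrt{a_k}\Big)^2\le\frac{64\theta^2}{1-s}\sum_{k\ge0}s^ka_k=\frac89\,w^TVw .$$
Thus $U^2\preceq\frac89V$, and $U$ has operator norm at most $1/6$.

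Second, we build the supermartingale. Run the chain for one more step and set
$$Y_i=U(z_{i+1})-PU(z_i)-PV(z_i),\qquad M=\sum_{i=1}^mY_i .$$
Let $E_i$ denote conditional expectation given $z_1,\dots,z_i$. With all functions evaluated at $z_i$,
$$E_iY_i=-PV,\qquad E_iY_i^2=P(U^2)-(PU)^2+(PV)^2\preceq\Big(\frac89+\frac1{36}\Big)PV\preceq PV .$$
Since $Y_i\preceq I$ and $e^x\le1+x+x^2$ for $x\le1$, we get $E_ie^{Y_i}\preceq I$. Removing $Y_m,\dots,Y_1$ in turn by the Golden–Thompson inequality yields
$$E\operatorname{tr}e^M\le\operatorname{tr}I=n+1.\tag{8}$$

Finally, by (7) the sum telescopes:
$$M=2\theta\sum_{i=1}^m(\Sigma-2Q(z_i))+U(z_{m+1})-U(z_1).\tag{9}$$
Applying (5) to $\operatorname{tr}Q\in[0,1]$ gives $|\operatorname{tr}U|\le16\theta/(1-s)^2=2/9$. Hence $-\operatorname{tr}M\le4\theta m+4/9\le m/2$.

Let $\Lambda=\sup_{|w|\le1}w^TMw$, which is either zero or an eigenvalue of $M$. Since $e^x\ge2x$ and $e^x-1-x\ge0$ for all real $x$,
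$$e^\Lambda\le2+2(e^\Lambda-1-\Lambda)\le2+2\operatorname{tr}(e^M-I-M).$$
We also have $e^\Lambda\le1+\operatorname{tr}e^M$. By (8), these two bounds give $Ee^\Lambda\le2+\min\{m,n\}$, so $E\Lambda\le\ell$ by Jensen's inequality. By (9), the supremum in the lemma is at most $(\Lambda+\frac13)/(2\theta m)$. Its expectation is therefore at most
$$\frac{18\|\Gamma\|^2(\ell+\frac13)}{m}\le\frac{24\|\Gamma\|^2\ell}{m}.\qquad\square$$
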